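# The Optimal Number of Communication Rounds for Private Federated Least Squares, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing prescriptions for the number of rounds in differentially private federated learning come from minimizing an upper bound for one algorithm. We determine the optimal number over all protocols for least squares, up to logarithmic factors. Each of $N$ clients holds a quadratic loss on $\mathbb R^d$ with condition number at most $\kappa$. Its Hessian is a ridge term plus a matrix of rank at most $r$, as in ridge regression on $r$ samples. Linear terms and the minimizer are bounded. Under client-level local $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le\epsilon^2/(100N)$, the answer is
$$1+\sqrt\kappa\,\min\Big\{1,\ \Big(\frac{r^2}{N\epsilon^2}\Big)^{1/6},\ \Big(\frac{rd}{N\epsilon^2}\Big)^{1/4}\Big\}$$
up to powers of $\ln(N/\delta)$. This holds for every relative accuracy between a polylogarithmic multiple of the noise level $\kappa\sqrt{d/(N\epsilon^2)}$ and a small constant. The lower bound allows arbitrary local computation, client state and messages. The upper bound uses a private sketch of the Hessian, which in the middle regime can be much smaller than the Hessian itself. In this range of accuracies, about $r^{1/4}$ rounds always suffice and are sometimes necessary.

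## Introduction

**Federated learning.** In federated learning (FL), clients minimize the average of their losses while keeping their data. Synchronization is expensive, so FL methods use local work to save rounds. ScaffNew (Mishchenko et al. 2022), for example, takes about $\sqrt\kappa$ local steps per round and about $\sqrt\kappa\ln(1/\alpha)$ rounds to reach relative error $\alpha$.

**Differential privacy.** When the server is not trusted, each client must make its own messages differentially private (DP). The usual method is to clip each update and add Gaussian noise. One privacy budget then has to cover all the rounds.

**Privacy-and-rounds trade-off.** Wei et al. (2020) and Hou et al. (2023) asked how many rounds are best for a given budget. Hou et al. analyzed DP-ScaffNew, assuming that clipping is inactive. Minimizing their bound gives $\sqrt\kappa$ local steps and $\sqrt\kappa$ rounds times a logarithm. The budget enters only through that logarithm.

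This does not tell us whether the rounds are needed. Without privacy, one round suffices, because each client can send its whole loss. A lower bound must therefore come from privacy itself, and it must cover messages that are not gradients.

**Contributions.** We answer the question for quadratic losses, under the conditions in the abstract.

- We prove a lower bound for all locally private protocols (Theorem 2). It shows that $\sqrt\kappa$ rounds are necessary, up to logarithms, as long as $N\epsilon^2\le r^2$. Taking $r=d$ covers arbitrary dense Hessians.
- We give a matching algorithm (Theorem 1). Beyond $N\epsilon^2=r^2$, the optimal number of rounds falls polynomially with the budget. It first follows a sixth-root law that does not involve $d$, and then a fourth-root law.
- After its first round, the algorithm uses one new local gradient per round. Further local steps therefore save at most a polylogarithmic factor in the worst case.

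**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The letters $c,C$ denote positive absolute constants that may change between occurrences. Symbols introduced in a proof are local to it.

### Related Work

**Federated learning and linear systems.** Arjevani and Shamir (2015) proved a $\sqrt\kappa\ln(1/\alpha)$ round lower bound under a span assumption. They asked for multi-round bounds without that assumption. Braverman et al. (2020) and Dereziński, Epperly, and Meyer (2026) proved lower bounds for matrix-vector algorithms. Dagan, Kur, and Shamir (2019) and Vempala, Wang, and Woodruff (2020) bounded memory and total communication for linear problems. Kacham and Woodruff (2023) proved nearly logarithmic round lower bounds for matrix recovery from linear measurements.

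**Differential privacy.** Smith, Thakurta, and Upadhyay (2017) gave a one-round locally private protocol for linear regression with one sample per client. Dagan and Feldman (2020) showed that one round can require exponentially many clients for other convex losses, and left several rounds open. Koskela, Kulkarni, and Raninen (2026) showed that private low-rank preconditioning saves rounds relative to private gradient descent. We know of no published matching bounds on the rounds for private least squares as a function of the budget.

**Techniques.** Our algorithm combines dual random projection (Zhang et al. 2013) with accelerated proximal iterations (Lin, Mairal, and Harchaoui 2015). The hard linear system has the cyclic form used by Harrow, Hassidim, and Lloyd (2009). Its analysis adapts pointer chasing (Nisan and Wigderson 1993) and density restoration (Göös, Pitassi, and Watson 2017; Mao, Yang, and Zhang 2025) to random rotations. It also uses the direct product argument of Maurer, Pietrzak, and Renner (2007) and an inequality of Barthe et al. (2011).

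## DP Federated Least Squares

We consider the problem
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\tfrac12x^T(\mu I+\Sigma_i)x-b_i^Tx,$$
with minimizer $x^\star$. A loss is *admissible* if
$$0\preceq\Sigma_i\preceq(L-\mu)I,\qquad \operatorname{rank}\Sigma_i\le r,\qquad\|b_i\|\le LD.$$
The vector $b_i$ need not lie in the range of $\Sigma_i$. The parameters $\mu,L,D,r$ are public. Throughout,
$$\kappa:=L/\mu\ge2,\qquad1\le r\le d,\qquad0<\epsilon\le1,\qquad0<\delta\le\epsilon^2/(100N).$$

**Local differential privacy.** In each of $R$ rounds, all clients send messages simultaneously. A message may depend arbitrarily on the sender's loss, its private randomness, the public randomness and all earlier messages. The transcript $\Pi$ consists of the public randomness and the messages. The output $\hat x$ is a function of $\Pi$.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-locally private* if
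$$\Pr(\Pi\in E)\le e^\epsilon\Pr(\Pi'\in E)+\delta$$
for every event $E$, whenever $\Pi,\Pi'$ arise from admissible inputs that differ at one client. It is *$\alpha$-accurate* if $\Pr(\|\hat x-x^\star\|\le\alpha D)\ge3/4$ for every admissible input with $\|x^\star\|\le D$.

Put
$$n=N\epsilon^2,\qquad\ell=\ln(N/\delta),\qquad\alpha_0=\kappa\sqrt{d/n}.$$
When every $\Sigma_i$ is zero, the problem is mean estimation, and $\alpha_0D$ is its usual error under local privacy (Duchi and Rogers 2019).

The number of rounds is governed by the *effective condition number*
$$\theta=\kappa\min\{1,\ (r^2/n)^{1/3},\ (rd/n)^{1/2}\}.$$
Let $k=\max\{r,\min\{d,(rn)^{1/3}\}\}$. Checking the ranges $n\le r^2$, $r^2<n<d^3/r$ and $n\ge d^3/r$ gives
$$\theta=\kappa\min\{r/k,\ \sqrt{rk/n}\}\le\alpha_0\sqrt r.\tag{1}$$

**DP-SketchProx.** The operation $\mathrm{Release}(v_i;\Gamma,s)$ asks each client to clip $v_i$ to Euclidean norm $\Gamma$ and to add Gaussian noise of variance $64\Gamma^2s\ln(1/\delta)/\epsilon^2$ to each coordinate. It returns the average of these messages. Matrices are treated as vectors.

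The algorithm uses a public sketching matrix $\Omega$:

- If $n\le r^2$, take $\Omega=0$, and set $\hat H=0$ in line 1 below.
- If $r^2<n<d^3/r$, take $\Omega\in\mathbb R^{d\times k'}$ with independent $\mathcal N(0,1/k')$ entries, where $k'=\lceil C_1\ell k\rceil$.
- Otherwise, take $\Omega=I$.

> **Algorithm 1: DP-SketchProx**
>
> **Parameters:** $\Delta=C_2\ell\mu\theta$, $\lambda=\mu+\Delta$, $\eta=\sqrt{\mu/\lambda}$, $\beta=\frac{1-\eta}{1+\eta}$, $\Gamma=C_3LD$, $t_{\rm out}=\lceil C_4\ell/\eta\rceil$, $t_{\rm in}=\lceil C_4\ell\rceil$, $s=2t_{\rm out}t_{\rm in}$.
>
> 1. Let $\hat H$ be the symmetric part of $\mathrm{Release}(\Omega^T\Sigma_i\Omega;\,4L\sqrt r,\,1)$.
> 2. Set $x_0=y_0=0$.
> 3. For $t=0,\dots,t_{\rm out}-1$:
>    - Set $x=y_t$ and repeat $t_{\rm in}$ times:
>      - $g=\mathrm{Release}(\nabla f_i(x);\Gamma,s)+\Delta(x-y_t)$;
>      - $w=(\hat H+\lambda I)^{-1}\Omega^Tg$;
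>      - $x\leftarrow x-\big(g-\mathrm{Release}(\Sigma_i\Omega w;\Gamma,s)\big)/\lambda$.
>    - Set $x_{t+1}=x$ and $y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t)$.
> 4. Return $x_{t_{\rm out}}$.

Since $\Sigma_iv=\nabla f_i(v)-\nabla f_i(0)-\mu v$, each round after the first needs one new gradient. All proofs are in the appendix.

**Lemma 1 (Privacy of Algorithm 1).** Algorithm 1 is $(\epsilon,\delta)$-locally private.

**Theorem 1 (Utility of Algorithm 1).** There are absolute constants $C_0,\dots,C_4$ such that, if $C_0\ell^2\alpha_0\le\alpha\le1$, Algorithm 1 is $\alpha$-accurate and uses at most $C(1+\sqrt\theta)\ell^3$ rounds.

The exponent in the middle regime has a simple source. The average of the $\Sigma_i$ has trace at most $rL$, so a sketch of width about $rL/\Delta$ captures its spectrum above $\Delta$. The privacy noise in that sketch has norm about $L\sqrt{r(rL/\Delta)/n}$. This equals $\Delta$ when $\Delta=L(r^2/n)^{1/3}$.

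**Lower bound for all protocols.** Our main result shows that no other use of the privacy budget does substantially better.

**Theorem 2 (Necessary number of rounds).** There is an absolute constant $c_0\in(0,1/10)$ with the following property. Suppose that $\alpha_0\le\alpha\le c_0$ and $K:=\sqrt\theta\ln(1/\alpha)\ge C$. Then every $(\epsilon,\delta)$-locally private, $\alpha$-accurate protocol has
$$R\ge cK/\ln^{5/2}K.$$

The proof rests on the following statement, which does not involve privacy.

**Theorem 3 (A cycle of rotations).** Let $K\ge C$, $B=\lceil\log_2K\rceil$, $m\ge K^3$ and $0<q\le1-1/K$. Let $U_0,\dots,U_{2B-1}$ be independent Haar matrices in $O(m)$, with party $j$ holding $U_j$. Define $S$ on $(\mathbb R^m)^{2B}$ by $(Sx)_{j+1}=U_jx_j$, with indices modulo $2B$. Fix a unit vector $b$ supported in block $0$, and let $x^\circ=(I-qS)^{-1}b$.

For every protocol with $R\le K$ rounds and $I(U;\Pi)\le cm^2/B^2$, with probability at least $0.9$,
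$$\|x^\circ\|^2\le\frac3{1-q^2}\qquad\text{and}\qquad\|\hat x-x^\circ\|^2\ge\frac{q^{CB(R+2)}}{8(1-q^2)}.$$

The information threshold loses only a logarithmic factor in $K$, which is what makes the exponents in Theorem 2 sharp. At this threshold a protocol can partly learn each $U_j$. We show that, outside a small subspace, a product of $B$ partly learned rotations still acts almost like a uniform one on the statistics that we need.

To obtain Theorem 2, we give randomly chosen clients at most $r$ rows of a rotation and bound the information that they leak.

**Optimal number of rounds.** Let $R^\star$ be the fewest rounds used by any $(\epsilon,\delta)$-locally private, $\alpha$-accurate protocol.

**Corollary 1.** If $C_0\ell^2\alpha_0\le\alpha\le c_0$, then
$$c(1+\sqrt\theta)\,\ell^{-5/2}\le R^\star\le C(1+\sqrt\theta)\,\ell^3.$$
In particular, $R^\star\le Cr^{1/4}\ell^3$. If also $n\ge d^3/r$ and $\alpha=c_0=C_0\ell^2\alpha_0$, then $R^\star\ge cr^{1/4}\ell^{-7/2}$.

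| Budget $n=N\epsilon^2$ | $R^\star$, up to powers of $\ell$ | Preconditioner |
|---|---|---|
| $n\le r^2$ | $\sqrt\kappa$ | none |
| $r^2\le n\le d^3/r$ | $1+\sqrt\kappa\,(r^2/n)^{1/6}$ | sketched Hessian |
| $n\ge d^3/r$ | $1+\sqrt\kappa\,(rd/n)^{1/4}$ | full Hessian |

The order $\sqrt\kappa$ obtained by Hou et al. (2023) is thus unavoidable in the first regime, even for quadratics. In the other two regimes, it can exceed the optimum for least squares by a polynomial factor.

## Conclusion

We determined, up to logarithmic factors, how many rounds locally private federated least squares needs in the stated ranges of privacy and accuracy. The answer has three regimes, separated at $N\epsilon^2=r^2$ and $N\epsilon^2=d^3/r$. The lower bound also applies to every class of losses that contains these quadratics. The upper bound uses the quadratic structure, and we have not optimized the logarithmic factors.

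## Appendix: Proofs

### Proof of Lemma 1

We use three facts from Bun and Steinke (2016):

- A Gaussian release with sensitivity $a$ and variance $\sigma^2$ is $a^2/(2\sigma^2)$-zCDP.
- These parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Clipping bounds the sensitivity by twice the threshold. The first round costs $\epsilon^2/(32\ln(1/\delta))$, and so do the other $s$ rounds together. The conversion gives $(\epsilon,\delta)$-DP. ∎

### Proof of Theorem 1

The round count is $1+s\le C\ell^2/\eta\le C(1+\sqrt\theta)\ell^3$. We analyze the algorithm without clipping and then show that no message reaches its threshold.

Since $\alpha_0\le\alpha\le1$, both $\kappa$ and $1/\alpha$ are at most $\sqrt N$. So all union bounds below involve at most $e^{C\ell}$ events, and we choose the constants to keep the total failure probability below $1/4$.

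**The sketch.** Let $\Sigma=\frac1N\sum_i\Sigma_i$, and define
$$F=\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2},\qquad J=F(\Omega\Omega^T-I)F,\qquad H=\Omega^T\Sigma\Omega,\qquad E=\hat H-H.$$
Let $P_i$ project onto the range of $\Sigma_i$. Fix a small absolute constant $\gamma$. With high probability,
$$\|J\|\le\gamma,\quad\|F\Omega\|\le2,\quad\max_i\|P_i\Omega\|\le2,\quad\|\Omega\|_F^2\le2d,\quad\|E\|\le\gamma\lambda.\tag{2}$$

If $\Omega=0$, this follows from $\Delta\ge L/\gamma$. If $\Omega=I$, the first four bounds are immediate.

For Gaussian $\Omega$, we use covariance concentration (Koltchinskii and Lounici 2017). For a fixed $A$ with $\|A\|\le1$, and $u\ge1$, it gives
$$\Pr\big(\|A(\Omega\Omega^T-I)A^T\|>\gamma\big)\le e^{-u}\quad\text{if }k'\ge C(\|A\|_F^2+u)/\gamma^2.\tag{3}$$
Apply this to $F$ and to each $P_i$, using $\|F\|_F^2\le rL/\Delta\le k$ and $\|P_i\|_F^2\le k$. The bound on $\|\Omega\|_F$ is a chi-square tail bound.

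For both nonzero choices of $\Omega$, it follows that $\|\Omega^T\Sigma_i\Omega\|_F\le4L\sqrt r$, so the first message is not clipped. The standard norm bound for a Gaussian matrix gives
$$\|E\|\le CL\sqrt{r\ell/n}\,\sqrt{\ell k}=C\ell\mu\theta\le\gamma\lambda.$$
This proves (2).

**The inner loop.** Write $\|x\|_*=\|x\|+\|\Omega^Tx\|$. Then $\|Fx\|_*\le3\|x\|$.

The inner loop approximates the minimizer $v$ of $f(x)+\frac\Delta2\|x-y_t\|^2$. This point satisfies
$$v-x^\star=T(y_t-x^\star),\qquad T=\Delta(\Sigma+\lambda I)^{-1}=\tfrac\Delta\lambda(I-F^2).$$
Since $\lambda I+\Sigma^{1/2}\Omega\Omega^T\Sigma^{1/2}=(\Sigma+\lambda I)^{1/2}(I+J)(\Sigma+\lambda I)^{1/2}$, we have
$$V:=\Sigma\Omega(H+\lambda I)^{-1}=F(I+J)^{-1}F\Omega.$$
The perturbed version is
$$\hat V:=\Sigma\Omega(\hat H+\lambda I)^{-1}=V\big(I-E(\hat H+\lambda I)^{-1}\big).$$
By (2), $\hat V$ is $F$ times an operator of norm at most $C$. Also, the operator
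$$W:=(\hat H+\lambda I)^{-1}\Omega^T(\Sigma+\lambda I)=\hat V^T+\lambda(\hat H+\lambda I)^{-1}\Omega^T$$
satisfies $\|We\|\le C\|e\|_*$.

Let $\xi_1,\xi_2$ be the averaged noises in one inner step. Their coordinate variance is $\sigma^2\le CL^2D^2\ell^3/(\eta n)$. Substituting $g=(\Sigma+\lambda I)e+\xi_1$, where $e=x-v$, gives
$$e^+=FXe+\frac{\xi_2-\xi_1+\hat V\Omega^T\xi_1}\lambda,\qquad X=(I+J)^{-1}F\big(\Omega\Omega^T-I-\Omega EW/\lambda\big).$$
Here we used the identity $V\Omega^T\Sigma-\Sigma=-\lambda F(I+J)^{-1}F$.

By (2), $\|Xe\|\le C\|e\|_*$ and $\|XF\|\le C\gamma\le1/2$. Since $(FX)^j=F(XF)^{j-1}X$, the error after $j\ge1$ steps has the form
$$e=\zeta+F\zeta'+F\zeta'',\qquad\|\zeta''\|\le C2^{-j}\|y_t-x^\star\|_*.\tag{4}$$
The vector $\zeta=(\xi_2-\xi_1)/\lambda$ comes from the last step and is independent of $\Omega$. Given the first round, the pairs $(\zeta,\zeta')$ are centered Gaussian and independent across outer iterations, and
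$$\mathbb E\|\zeta\|^2+\mathbb E\|\zeta'\|^2\le Cd\sigma^2/\lambda^2.$$

**The outer loop.** The eigenvalues of $T$ are $1-a$ with $a\in[\eta^2,1]$. In each eigendirection, the exact outer iteration is Nesterov's method for $ax^2/2$. The operator $p_t(T)$ that maps the initial error to the error at time $t$ therefore has norm at most $\sqrt2(1-\eta)^{t/2}$ (Nesterov 2004, Section 2.2.1).

The roots of $z^2-(1-a)(1+\beta)z+(1-a)\beta$ have modulus $\sqrt{(1-a)\beta}\le1-\eta$. So an error inserted $j$ steps earlier is multiplied by an operator $h_j(T)$ of norm at most $(j+1)(1-\eta)^j$.

Since $F$ commutes with $T$,
$$x_t-x^\star=\Big[-p_t(T)x^\star+\sum_jh_j(T)\zeta_{t-1-j}\Big]+F\sum_jh_j(T)\big(\zeta'_{t-1-j}+\zeta''_{t-1-j}\big).\tag{5}$$
Using $\eta^2\lambda=\mu$, each of the two Gaussian sums has second moment at most
$$Cd\sigma^2/(\lambda^2\eta^3)\le C\ell^3\alpha_0^2D^2.$$
By Gaussian concentration, all these sums have norm at most $C\ell^2\alpha_0D\le\alpha D/4$. The same bound holds for every individual $\zeta$, $\zeta'$ and $\Omega^T\xi_1/\lambda$, $\Omega^T\xi_2/\lambda$.

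The bracket in (5) is independent of $\Omega$. By (3) for a rank-one projection, or trivially if $\Omega\in\{0,I\}$, its $*$-norm is at most three times its norm.

Induction on $t$ now gives $\|x_t-x^\star\|_*,\|y_t-x^\star\|_*\le CD$, with $C$ independent of $C_3$. Indeed, under the induction hypothesis the $\zeta''$ sum has norm at most $C2^{-t_{\rm in}}\eta^{-2}D\le\alpha D/4$.

By (4) and the bound on $W$, all inner iterates satisfy $\|x\|,\|w\|\le CD$. Since $\|\Sigma_i\Omega\|\le2L$, no message is clipped when $C_3$ is large. Finally, $\|p_{t_{\rm out}}(T)\|\le\alpha/4$, so (5) gives $\|x_{t_{\rm out}}-x^\star\|\le\alpha D$. ∎

### Proof of Theorem 3

Put $Q=q^B$, $T=3B$ and $\zeta=2^{-14}$. Note that $1/(1-Q)\le K$.

#### Step 1. Revealing what the protocol has nearly learned

Call each $U_j$ a *layer*. Layers $0,\dots,B-1$ form side 1, and the rest form side 2. Set
$$W_1=U_{B-1}\cdots U_0,\qquad W_2=U_{2B-1}\cdots U_B.$$
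A *thread* of side 1 is a sequence $(v_0,\dots,v_B)$ with $v_{j+1}=U_jv_j$. Starting from any entry, it can be revealed by queries of the form $U_jv$ or $U_j^Tv$. Threads of side 2 are defined in the same way.

We reveal threads for the analysis only, and the protocol does not see them. A *history* consists of the public randomness, the messages and the query answers so far. Queries are chosen as functions of the history. Anything determined by the history is called *known*.

Let $F_j$ be the orthogonal complement of the subspace on which $U_j$ has been revealed. Let $H_j$ be Haar measure conditioned on the revealed restriction. When all threads are complete, the spaces $F_j$ of side $a$ have a common codimension $k_a$, and successive layers map them onto one another.

The likelihood of the messages is a product of functions of single layers, and each query concerns one layer. So, given the history, the layers are independent, with laws $\pi_j$. A query to one layer does not change the laws of the others.

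Define $\mathcal D=\sum_j\mathrm{KL}(\pi_j\|H_j)$, which is initially zero. The chain rule gives two facts.

- A query decreases $\mathcal D$ in expectation by the divergence of the answer's law from its law under $H_j$.
- A message increases $\mathcal D$ in expectation by its mutual information with $U$ given the history. These increases total at most $I(U;\Pi)$, because the query answers are functions of $U$ and the earlier transcript.

Call layer $j$ *exposed* if, for some unit $v\in F_j$, the law of $U_jv$ has divergence greater than $\zeta^2m/64$ from the uniform law on the sphere of $U_jF_j$. Call it *fragile* if some adaptive strategy of at most $T$ queries $U_jv$ makes it exposed at some time with probability greater than $\zeta$. We allow universally measurable strategies, so the usual dynamic programming and selection results apply (Bertsekas and Shreve 1978).

To *pin* a fragile layer, run such a strategy, stopping if the layer becomes exposed. In that case, also query an exposing direction. Then complete all these queries to threads. A pin reveals at most $T+1$ threads and decreases $\mathcal D$ by at least $\zeta^3m/64$ in expectation.

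The analysis proceeds in *turns* that alternate between the sides. In a turn, we add messages or threads of one side, and then pin until none of its layers is fragile. The $R$ rounds occupy the first $2R$ turns. Step 4 adds $O(K\ln K)$ further turns and, apart from pins, $O(K\ln K)$ threads. We abort if $k_1$ or $k_2$ exceeds $m/(100T)$.

Since $\mathcal D\ge0$, the expected number of pins is at most $64I(U;\Pi)/(\zeta^3m)$. Take the constant in the information bound small and $K$ large. Markov's inequality then shows that we abort with probability at most $0.05$.

Call a history *regular* if its threads are complete, no layer is fragile, and $k_1,k_2\le m/(100T)$. The initial history is regular. Unless we abort, so is the history after every turn.

#### Step 2. Products of layers spread vectors evenly

**Lemma 2.** Condition on a regular history, and let $Y$ be a known operator with $\|Y\|\le1$. Let $u_1,\dots,u_T\in F_0$ be orthonormal, with each $u_s$ chosen from the earlier answers, and let $w_s=W_1u_s$. Then there are $e_s\ge0$ such that
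$$\|Yw_s\|\le\sqrt{2/m}\,\|Y\|_F+e_s,\qquad\mathbb Ee_s^2\le CK^{-3}.$$

*Proof.* For this calculation only, reveal the whole thread through each $u_s$.

For each layer, consider the optimal probability that it has been or will be exposed within its $T$ queries. This value starts at no more than $\zeta$. A query to that layer cannot increase it in expectation, and other queries leave it unchanged. So the product of these values over any set of layers is a supermartingale. By a union bound over sets, the probability that at least $B/2$ layers are ever exposed is at most $2^B\zeta^{B/2}\le K^{-6}$.

Condition on the first $s-1$ threads, and suppose that fewer than $B/2$ layers are exposed. The remaining spaces $F_j$ have dimension $m'\ge m/2+2$.

Let $h$ be a polynomial of degree at most four with mean zero on the sphere of $U_jF_j$. Define
$$(\mathcal T_jh)(v)=\mathbb E\,h(U_jv).$$
This is a polynomial of degree at most four on the sphere of $F_j$. It has mean zero because $U_j$ is an isometry. Also, $\|\mathcal T_jh\|_\infty\le\|h\|_\infty$.

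Bernstein's inequality on great circles shows that $h$ is $4\|h\|_\infty$-Lipschitz. A centered $a$-Lipschitz function on this sphere satisfies $\ln\mathbb Ee^{th}\le t^2a^2/(2(m'-2))$ under the uniform law (Ledoux 2001). If layer $j$ is not exposed, the variational formula for relative entropy therefore gives
$$\|\mathcal T_jh\|_\infty\le4\|h\|_\infty\sqrt{\frac{2\zeta^2m}{64(m'-2)}}\le\zeta\|h\|_\infty.$$
The layers are independent, so we can compose these operators. For every such $h$ on the last sphere,
$$|\mathbb Eh(w_s)|\le\zeta^{B/2}\|h\|_\infty\le K^{-6}\|h\|_\infty.$$

Under the uniform law on the last sphere, $X=\|Yw\|^2$ has mean $\bar X\le2\|Y\|_F^2/m$ and variance at most $2\bar X/m'$. Taking $h$ to be the centered version of $(X-\bar X)^2$ yields, for $w=w_s$,
$$\mathbb E(X-\bar X)^2\le2\bar X/m'+K^{-6}.$$
Put $e_s=|\sqrt X-\sqrt{\bar X}|$. Since $|X-\bar X|\ge e_s\max\{e_s,\sqrt{\bar X}\}$,
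$$e_s^2\le K^{-3}+\frac{(X-\bar X)^2}{\max\{K^{-3},\bar X\}}.$$
Take expectations, use $m\ge K^3$, and use $e_s\le1$ on the exceptional event. ∎

#### Step 3. The effect of revealing an entire side

On $\mathbb R^m\oplus\mathbb R^m$, define the orthogonal map $W(u,v)=(W_2v,W_1u)$. Regard $b$ as a vector in the first summand. The vector $z=(x_0^\circ,x_B^\circ)$ solves $(I-QW)z=b$.

For an orthogonal projection $P$, define
$$G_P=\big(I-QW(I-P)\big)^{-1},\qquad\Phi(P)=\|PG_Pb\|^2,\qquad\xi_P(g)=2\langle g,G_Pg\rangle-\|g\|^2.$$
The operator $G_P$ sums the Neumann series while stopping every component that reaches the range of $P$. It has norm at most $K$.

Taking norms in $G_Pg-g=QW(I-P)G_Pg$ gives
$$\xi_P(g)=\|PG_Pg\|^2+(1-Q^2)\|(I-P)G_Pg\|^2.\tag{6}$$
The same calculation for $G_P^T$ gives
$$\xi_P(g)\ge\|P'G_P^Tg\|^2,\qquad P'=WPW^T.\tag{7}$$
Let $\Xi(P)=2\operatorname{tr}G_P-2m$, which is the sum of $\xi_P$ over an orthonormal basis.

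Fix a regular history. Let $P_1$ and $P_2$ project onto $F_0\oplus0$ and $0\oplus F_B$. Put $P=P_1+P_2$ and $G=G_P$. Then $G$ is known. The operator $G_{P_2}$ uses all of side 1 but only the revealed part of side 2.

Call a nonnegative random variable *small* if its conditional mean is at most $CK^{-3/2}$.

**Lemma 3.** For $a\in\{1,2\}$ and every known $g$, there is a small $e$ such that
$$|\xi_{P_a}(g)-\xi_P(g)|\le e\,\xi_P(g),\qquad|\Xi(P_a)-\Xi(P)|\le e\,\Xi(P),$$
$$(1-\tau-e)Q^2\Phi(P)\le\Phi(P_a)\le(1+e)\Phi(P),$$
where $\tau=\min\{1/4,\ 72(1-Q^2)\Xi(P)/m\}$.

*Proof.* We treat $a=2$. The other case is symmetric.

Let $O$ be the range of $WP_1$, which is a known subspace. For $w\in O$, the vector $Gw-w$ lies in the range of $W(I-P)$ and so is orthogonal to $w$. By (6),
$$\|w\|^2=\|P_1Gw\|^2+\|P_2Gw\|^2+(1-Q^2)\|(I-P)Gw\|^2.\tag{8}$$
Thus the restrictions $\Gamma_1,\Gamma_2$ of $P_1G,P_2G$ to $O$ are contractions. If $w\in O$ lies in the range of $P_2$, then $Gw=w$. Hence $\operatorname{rank}\Gamma_1\le k_2$.

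Define $Z=W(I-Q\Gamma_1W)^{-1}$, which maps the range of $P_1$ into $O$. The resolvent identity gives
$$G_{P_2}=G+QGZP_1G.\tag{9}$$

*A bound on $Z$.* We claim that for a known contraction $Y$ and a known $u$ in the range of $P_1$,
$$\|YZu\|\le\big(6\|Y\|_F/\sqrt m+e\big)\|u\|\quad\text{with $e$ small}.\tag{10}$$

Assume $\|u\|=1$. Put $a_0=u$ and $a_{t+1}=Q\Gamma_1Wa_t$, so that $Zu=\sum_tWa_t$. Apply Gram–Schmidt to $a_0,\dots,a_{T-1}$, choosing any new direction in $F_0$ when a vector is dependent. This gives adaptive queries as in Lemma 2, and $Wa_t\in\operatorname{span}(w_1,\dots,w_{t+1})$.

Lemma 2 applied to $\Gamma_1$ shows that
$$\sum_{s\le T}\|\Gamma_1w_s\|^2\le\frac{4Tk_2}m+2\sum_{s\le T}e_s^2\le\frac14,$$
except on an event of probability at most $CTK^{-3}$. Outside that event, $\|a_t\|\le2^{-t}$ for $t\le T$. Since $\|a_{t+1}\|\le Q\|a_t\|$ always holds, we obtain
$$\|YZu\|\le\sum_{t<T}2^{-t}\sum_{s\le t+1}\|Yw_s\|+K2^{-T}.$$
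Now apply Lemma 2 to $Y$ and use $\sum_t(t+1)2^{-t}=4$. On the exceptional event, $\|Zu\|\le K$, which adds at most $CTK^{-2}$ to the mean. This proves (10).

Taking $Y$ of rank one and using $m\ge K^3$, we get for every known $v$
$$|\langle v,Zu\rangle|\le e\,\|v\|\|u\|\quad\text{with $e$ small}.\tag{11}$$

*The quantities $\xi$ and $\Xi$.* By (9),
$$\xi_{P_2}(g)-\xi_P(g)=2Q\langle P'G^Tg,\ ZP_1Gg\rangle.$$
Equations (6), (7) and (11) give the first assertion. Summing over a basis gives the second, since an average of small variables with known weights is small.

*The quantity $\Phi$.* Put $\varphi_1=P_1Gb$, $\varphi_2=P_2Gb$ and $w=Z\varphi_1$. Then
$$\Phi(P_2)=\|\varphi_2+Q\Gamma_2w\|^2,\qquad\|w\|=\|\varphi_1+Q\Gamma_1w\|.$$
Let $Y$ be the restriction of $\sqrt{1-Q^2}\,(I-P_2)G$ to $O$, and put $\Phi^\circ=\|\varphi_2\|^2+Q^2\|\varphi_1\|^2$. Expanding the squares and using (8) gives
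$$\Phi(P_2)=\Phi^\circ+2Q\langle\varphi_2,\Gamma_2w\rangle+2Q^3\langle\varphi_1,\Gamma_1w\rangle-Q^2\|Yw\|^2.$$
By (11), the two cross terms total at most $e\Phi^\circ$ in absolute value, with $e$ small.

By (8), $Y$ is a contraction. Its rank is at most $k_2$, for the same reason as for $\Gamma_1$. Together with (7), this gives
$$\|Y\|_F^2\le\min\{k_2,\ (1-Q^2)\Xi(P)\}.$$
So (10) yields $\|Yw\|^2\le(\tau+2\tilde e^2)\|\varphi_1\|^2$ with $\tilde e$ small.

In the resulting lower bound on $\Phi(P_2)$ we may replace $\tilde e^2$ by $\tilde e$, since that bound is trivial when $\tilde e>1$. The last assertion follows from $Q^2\Phi(P)\le\Phi^\circ\le\Phi(P)$. ∎

#### Step 4. Following the turns

After the protocol ends, define $\hat z=(\hat z_1,\hat z_2)$ by
$$\hat z_1=b+\frac1B\sum_{j=B}^{2B-1}q^{2B-j}U_{2B-1}\cdots U_j\hat x_j,\qquad\hat z_2=\frac1B\sum_{j=0}^{B-1}q^{B-j}U_{B-1}\cdots U_j\hat x_j.$$
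Substituting $x^\circ$ for $\hat x$ in these formulas gives $z$. Jensen's inequality and the equations defining $x^\circ$ give
$$B\|\hat z-z\|^2\le\|\hat x-x^\circ\|^2,\qquad\|x^\circ\|^2=\frac{1-Q^2}{1-q^2}\|z\|^2.\tag{12}$$

Use two more turns to reveal the threads through the $\hat x_j$, which makes $\hat z$ known. Use another two to reveal $W\hat z$. After turn $t_0=2R+4$, the residual
$$g=b-(I-QW)\hat z$$
is known, and $P\hat z=0$. Finally, let $J=\lceil3K\ln K\rceil$, and use $2J$ turns to reveal the threads through $W^jg$ and $W^jb$ for $0\le j<J$.

Write $\Phi_t,\Xi_t,\xi_t$ for the values at the projection $P$ reached after turn $t$. Initially $P=I$, so $\Phi_0=\xi_0(b)=1$ and $\Xi_0=2m$.

During a turn of side 1, the projection $P_2$ does not change. So Lemma 3 compares the values before and after the turn with the same random variables $\Phi(P_2)$, $\Xi(P_2)$ and $\xi_{P_2}$. The same holds with the sides exchanged.

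Apply the lemma at every regular history reached at a turn boundary, for $b$ throughout and for $g$ from $t_0$ on. There are $O(K\ln K)$ applications, so the small variables have total mean $O(K^{-1/2}\ln K)$. With probability at least $0.9$, we do not abort and their sum is at most $1/10$. Assume this event.

Multiplying the comparisons gives $\Xi_t\le4m$ for all $t$, and
$$\xi_{\rm end}(b)\le2,\qquad\xi_{\rm end}(g)\ge\tfrac12\xi_{t_0}(g).$$
In every turn, $\tau\le\min\{1/4,\,576\ln(1/Q)\}$, so $1-\tau\ge e^{-2\tau}\ge Q^{1152}$. Therefore
$$\Phi_{t_0}\ge\tfrac12Q^{1154t_0}.$$
At time $t_0$, the identity $P\hat z=0$ implies $G_Pg=G_Pb-\hat z$. By (6), $\xi_{t_0}(g)\ge\Phi_{t_0}$.

It remains to compare the final values with the exact solution. For $v\in\{b,g\}$, the final projection annihilates $W^jv$ for all $j<J$. So the series for $G_Pv$ and $(I-QW)^{-1}v$ share their first $J$ terms. Using (6) with the zero projection,
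$$\Big|\xi_{\rm end}(v)-(1-Q^2)\|(I-QW)^{-1}v\|^2\Big|\le4KQ^J\|v\|^2\le4K^{-2}\|v\|^2.$$

For $v=b$, this gives $(1-Q^2)\|z\|^2\le3$.

For $v=g$, we have $(I-QW)^{-1}g=z-\hat z$ and $\|g\|\le2\|z-\hat z\|$. Since $16K^{-2}\le1-Q^2$,
$$2(1-Q^2)\|z-\hat z\|^2\ge\xi_{\rm end}(g)\ge\tfrac14Q^{1154t_0}.$$
The theorem follows from (12) and $1-Q^2\le B(1-q^2)$. ∎

### Proof of Theorem 2

We may assume $R\le K$.

#### Step 1. The instance

For a small absolute constant $c_1$, set
$$B=\lceil\log_2K\rceil,\qquad m=\lfloor k/(2B)\rfloor,\qquad M=\lceil m/r\rceil\le2k/r,\qquad\vartheta=c_1\theta/B^3.$$
Define $q\in(0,1)$ by $q/(1-q)^2=\vartheta$. Then
$$1/(1-q)\le1+\sqrt\vartheta\le K,\qquad\ln(1/q)\le2/\sqrt\vartheta.$$
By (1), $K\le r^{1/4}\sqrt\alpha\ln(1/\alpha)\le k^{1/4}$. So $m\ge K^3$ when $K$ is large.

Take $U,S,b,x^\circ$ as in Theorem 3, using the first $2Bm\le d$ coordinates. Put $s=\frac D2\sqrt{1-q^2}$.

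Partition $\{1,\dots,m\}$ into $M$ nonempty sets of size at most $r$. Let $E_l$ select the coordinates in set $l$, and write $Y_{jl}=E_lU_j$ for the corresponding rows of $U_j$. Define
$$f_0(x)=\frac\mu2\|x\|^2-\frac{\mu s}{1-q}\langle b,x\rangle,\qquad f_{jl}(x)=f_0(x)+\frac L8\big\|E_l\big((I-S)x-sb\big)_{j+1}\big\|^2.$$
The loss $f_{jl}$ depends on $U$ only through $Y_{jl}$. Its added Hessian has rank at most $r$ and norm at most $L/2$. Its linear coefficient has norm at most $\mu D(1+\sqrt\vartheta)/2+LD/4\le LD$. So all these losses are admissible.

Form $2B$ groups of $N'=\lfloor N/(2B)\rfloor$ clients, and give $f_0$ to any remaining clients. Since $N\ge n\ge d$, we have $N'\ge N/(4B)$. Independently, each client in group $j$ receives $f_{jl}$ with probability $p/M$ for each $l$, and $f_0$ otherwise. By (1), we can take
$$p=\frac{4\vartheta MN}{\kappa N'}\le\frac{16BM\vartheta}\kappa\le\frac{32B\vartheta}\theta\le\frac12.\tag{13}$$

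Averaged over this assignment, the objective is $f_0(x)+\frac{\mu\vartheta}2\|(I-S)x-sb\|^2$. Because
$$(I-qS)^T(I-qS)=(1-q)^2I+q(I-S)^T(I-S),$$
its stationarity equation is $(I-qS)^T\big((I-qS)x-sb\big)=0$. Its minimizer is therefore $sx^\circ$.

In the actual objective, the weight $\mu\vartheta$ of each block is replaced by a scaled binomial variable. This variable has mean $\mu\vartheta$ and variance at most $L\mu\vartheta/(4N)$. Also, $(I-S)x^\circ-b=-(1-q)Sx^\circ$. Strong convexity gives, for every $U$,
$$\mathbb E\|x^\star-sx^\circ\|^2\le\frac{\mathbb E\|\nabla f(sx^\circ)\|^2}{\mu^2}\le\frac{\kappa\vartheta(1-q)^2}N\|sx^\circ\|^2\le\frac\kappa N\|sx^\circ\|^2.$$
Since $d\ge K^4\ge25$, we have $25\kappa/N\le\alpha_0^2$. With probability at least $0.96$, therefore,
$$\|x^\star-sx^\circ\|\le\alpha\|sx^\circ\|.\tag{14}$$

#### Step 2. Bounding the likelihood ratios

Describe each client by the conditional law of its next message, given its loss and the transcript so far. For a client with loss $h$, let $\Lambda^t$ be the likelihood ratio of its first $t$ messages under $h$ relative to $f_0$. We allow the value $\infty$.

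Fix all inputs. The event that some $\Lambda^t$ exceeds $8$ is at least eight times as likely under $h$ as under $f_0$. By privacy, its probability $u$ under $h$ satisfies $u\le eu/8+\delta$. So $u\le2\delta$.

Let $\beta_t$ be the conditional probability that this event first occurs at step $t$. Then $\mathbb E\sum_t\beta_t\le2\delta$.

Modify each client as follows. It *retires* at step $t$ if $\beta_1+\dots+\beta_t>1$. It also retires, discarding the message it has drawn, if that message would make $\Lambda^t>8$. From that step on, a retired client uses the message laws of $f_0$.

A modified client's likelihood ratio relative to $f_0$ is always at most $16$. Paths with no discarded message contribute at most $8$. Paths with a discarded message contribute $\sum_t\Lambda^{t-1}\beta_t\le8$, where the sum runs over the steps at which a discard is still possible.

The two protocols can be coupled to agree until a client retires. So their transcripts differ by at most $4N\delta\le0.04$ in total variation, for every input. Consequently, the modified protocol is $(\epsilon,16N\delta)$-private, and $16N\delta\le\epsilon^2$.

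From now on, $\Lambda$ and $\Pi$ refer to the modified protocol. Let $\mathbb E_0$ denote expectation when the client in question holds $f_0$ and the other inputs are arbitrary. Privacy gives
$$\mathbb E_0(\Lambda^R-e^\epsilon)_+\le\epsilon^2,\qquad\mathbb E_0(e^{-\epsilon}-\Lambda^R)_+\le\epsilon^2.$$
Under $\mathbb E_0$, the process $\Lambda^t$ is a martingale bounded by $16$. Hence
$$\sum_t\mathbb E_0(\Lambda^t-\Lambda^{t-1})^2=\mathbb E_0(\Lambda^R-1)^2\le C\epsilon^2.\tag{15}$$

#### Step 3. Bounding the information

We use the Brascamp–Lieb inequality on the rotation group (Barthe et al. 2011), in its entropy form. Let $Y_1,\dots,Y_M$ be disjoint row blocks of a random $V\in SO(m)$. Then
$$\sum_l\mathrm{KL}(\text{law of }Y_l\,\|\,\text{its Haar marginal})\le2\,\mathrm{KL}(\text{law of }V\,\|\,\text{Haar}).$$
The factor two arises because each coordinate plane of rotation meets at most two blocks.

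The inequality also holds on $O(m)$. For $M=1$ it is trivial. For $M\ge2$, condition on the determinant and use convexity, since the two components have the same block marginals.

Apply it to the posterior of each $U_j$. Since the $U_j$ are independent,
$$\sum_{j,l}I(Y_{jl};\Pi)\le2\sum_jI(U_j;\Pi)\le2I(U;\Pi).\tag{16}$$

**Lemma 4.** $I(U;\Pi)\le Cnp^2/M$.

*Proof.* List the messages one at a time. Fix a past, and suppose that the next sender belongs to group $j$. Let $\nu$ be its message law under $f_0$.

Let $\Lambda_l$ and $\Lambda_l^+$ be the sender's likelihood ratios for $f_{jl}$ before and after this message. They depend on $U$ only through $Y_{jl}$. Averaging over the sender's assigned loss gives the ratio
$$\bar\Lambda=1-p+\frac pM\sum_l\Lambda_l\in[\tfrac12,9],$$
and similarly $\bar\Lambda^+$. Given $U$, the message has density $\psi=\bar\Lambda^+/\bar\Lambda\in[1/18,18]$ with respect to $\nu$.

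For now, take expectations over the posterior of $U$ given the past, holding the value of the next message fixed. Because $\psi$ is bounded above and below, two comparisons hold up to absolute constants:

- the message's information about $U$ is comparable to $\int\operatorname{Var}(\psi)\,d\nu$;
- its information about $Y_{jl}$ is comparable to $\int\operatorname{Var}(\mathbb E[\psi\mid Y_{jl}])\,d\nu$.

Put $\bar\psi=\mathbb E\psi$ and $\phi_l=\Lambda_l^+-\bar\psi\Lambda_l$. The function $\bar\Lambda(\psi-\bar\psi)$ equals $\frac pM\sum_l\phi_l$ plus a term that does not depend on $U$. Therefore
$$\begin{aligned}\tfrac12\operatorname{Var}\psi&\le\mathbb E\big[\bar\Lambda(\psi-\bar\psi)^2\big]=\frac pM\sum_l\operatorname{Cov}(\psi,\phi_l)\\&\le\frac pM\Big(\sum_l\operatorname{Var}\mathbb E[\psi\mid Y_{jl}]\Big)^{1/2}\Big(\sum_l\mathbb E\phi_l^2\Big)^{1/2}.\end{aligned}\tag{17}$$

By Jensen's inequality, $(\bar\psi-1)^2\le\frac4M\sum_l\mathbb E(\Lambda_l^+-\Lambda_l)^2$. Since $\Lambda_l\le16$, it follows that
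$$\sum_l\mathbb E\phi_l^2\le C\sum_l\mathbb E(\Lambda_l^+-\Lambda_l)^2.$$
Integrate this over $\nu$ and the past, and sum over all messages. Given $U$, the law of the past has density $\bar\Lambda\le9$ relative to the run in which the sender holds $f_0$. So (15) bounds the total by $CMN\epsilon^2=CMn$.

Now integrate and sum (17). The Cauchy–Schwarz inequality, the chain rule and (16) give
$$I(U;\Pi)\le\frac{Cp}M\Big(\sum_{j,l}I(Y_{jl};\Pi)\Big)^{1/2}(Mn)^{1/2}\le Cp\sqrt{\frac nM\,I(U;\Pi)}.$$
The information is finite because the likelihood ratios are bounded. The lemma follows. ∎

#### Step 4. Applying Theorem 3

By Lemma 4, (13) and (1),
$$I(U;\Pi)\le\frac{CB^2nk\vartheta^2}{r\kappa^2}\le\frac{CB^2k^2\vartheta^2}{\theta^2}\le\frac{Cc_1^2m^2}{B^2}.$$
Regard group $j$ as party $j$, with the assignment of its losses as private randomness. For small $c_1$, Theorem 3 applies to the modified protocol with output $\hat x/s$, restricted to the first $2Bm$ coordinates.

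Combine its conclusion with (14) and the coupling of Step 2. With probability at least $0.82$, the original protocol receives an input with $\|x^\star\|\le(1+\alpha)\frac{\sqrt3}2D\le D$ and has error
$$\|\hat x-x^\star\|\ge\Big(\tfrac16e^{-CB(R+2)/\sqrt\vartheta}-\alpha\Big)D.$$
An $\alpha$-accurate protocol must therefore satisfy $e^{-CB(R+2)/\sqrt\vartheta}\le12\alpha$. For $\alpha\le c_0:=1/144$, this gives
$$R+2\ge\frac{c\sqrt\vartheta\,\ln(1/\alpha)}B\ge\frac{cK}{B^{5/2}}.$$
Since $K$ is large, the theorem follows. ∎

### Proof of Corollary 1

The upper bounds follow from Lemma 1, Theorem 1 and (1).

For the lower bound, note that $\sqrt\theta\le K\le r^{1/4}\le N$. If $K$ is large, apply Theorem 2 and use $\ln K\le\ell$. Otherwise $\theta$ is bounded, and it suffices to observe that $R^\star\ge1$. Indeed, a protocol with no messages cannot be accurate for two opposite minimizers of norm $D$.

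Finally, if $n\ge d^3/r$, then $\theta=\alpha_0\sqrt r$. Substituting $\alpha_0=c_0/(C_0\ell^2)$ gives the last claim. ∎
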